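\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\refitem}[1]{\par\smallskip\noindent\textsc{#1}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\begin{center}
{\LARGE\textsc{A Short Proof of the Limit Theory for Integrated Autoregressive Conditional Durations}}

\bigskip
Claude. Autonomous unpublished manuscript

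\bigskip
\textsc{Abstract}
\end{center}

{\small For an integrated autoregressive conditional duration model observed on $[0,t]$, Cavaliere, Mikosch, Rahbek and Vilandt proved that the quasi-maximum likelihood estimator is asymptotically Gaussian at the rate $\sqrt{t/\log t}$. The hard step is to count the events in $[0,t]$. Existing arguments do so through precise asymptotics for the tail, or the truncated mean, of the stationary distribution.

We give a proof that needs no such asymptotics. The function $u\log u$ is applied to the conditional duration, measured in units of $t$, and its increments are summed over the observed events. The sum telescopes, and both the logarithm in the rate and the constant in the variance can be read off. The full theorem then rests only on the ergodic theorem and three textbook facts about martingales. The innovations need not have a density.}

\section{Introduction}

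Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025a) have shown that inference in the autoregressive conditional duration (ACD) model of Engle and Russell (1998) is not a corollary of GARCH theory, although the two likelihoods have the same form. The reason is the sampling scheme. Durations are recorded over a period $[0,t]$, so their number $n(t)$ is random, and the accuracy of the quasi-maximum likelihood estimator (QMLE) depends on how fast this number grows.

To be specific, let the durations be $x_i=\psi_i\eps_i$, where the $\eps_i$ are i.i.d.\ with unit mean and
\begin{equation}
\psi_{i+1}=\omega+\alpha x_i+\beta\psi_i=\omega+A_i\psi_i,\qquad A_i=\alpha\eps_i+\beta. \label{eq:intro}
\end{equation}
The integrated (IACD) case $\alpha+\beta=1$, at which the mean duration becomes infinite, was settled by Cavaliere et al.\ (2025b). Their main result, Theorem 3.1, gives a Gaussian limit for the QMLE at the rate $\sqrt{t/\log t}$. Its core is the fact that $n(t)\log t/t$ tends in probability to a positive constant.

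Their proof starts from the power-law tail of $\psi_i$, which comes from the theory of Kesten (1973) and Goldie (1991). It applies a weak law of Jakubowski and Szewczak (2021) to $\sum\psi_i$, passes to $\sum x_i$ by truncation and Karamata's theorem, and inverts the result. A functional central limit theorem and a lemma on random sample sizes from Cavaliere et al.\ (2025a) complete the argument.

The shortest earlier route that we know of takes the weak law for $\sum x_i$ directly from Theorem 3.2 of Jakubowski and Szewczak (2021) on integrated GARCH. This avoids the Kesten--Goldie theory. However, the proof of that theorem obtains the exact asymptotics of the truncated mean of $\psi_i$ from Karamata's Tauberian theorem, and then needs a covariance inequality and truncation at two levels. Related laws of large numbers are derived by Matsui and Mikosch (2025) from regular variation and large deviations. See Striaukas and Roth (2026) for the role of such results in ACD models with covariates.

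The proof given here counts the events directly. Put $u_i=\psi_i/t$ and $h(u)=u\log u$. Since $\E[A_i]=1$, multiplying $u_i$ by $A_i$ raises $h(u_i)$ by $u_i\E[h(A_i)]$ on average. Adding $\omega/t$ lowers it by about $\omega\log t/t$. Over the whole period the two effects must cancel, because $h(u_i)$ is close to zero at both ends. As the $u_i$ add up to about one, this says that
\[
\E[A_1\log A_1]\simeq\omega\,\frac{n(t)\log t}{t}.
\]
The rigorous version takes about a page. All that it uses about the stationary distribution is that $\psi_i$ has infinite mean and that $\log\psi_i$ is integrable. There is no renewal or Tauberian theorem, no regular variation, no covariance estimate and no inversion step.

The individual devices have precedents. Up to an affine map, $\psi_i$ obeys the recursion of the Shiryaev--Roberts statistic, for which the martingale property of $\psi_i-i\omega$ is a standard tool; see Pollak (1987). Comparing a function at $\omega+A_i\psi_i$ and at $A_i\psi_i$ is central in Goldie (1991), and writing a sum as a martingale plus a telescoping term goes back to Gordin (1969). Our contribution is the use of $h$ on the scale of the observation period, which we have not found elsewhere. The likelihood part is classical. It combines the consistency argument of Wald (1949), GARCH estimates of the kind found in Lee and Hansen (1994), Jensen and Rahbek (2004) and Francq and Zako\"{\i}an (2004), and the random-index argument of Anscombe (1952) and R\'enyi (1957). We prove it in full, so that no result on ACD or GARCH models is assumed.

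Section \ref{sec:model} sets out the model and states the result on $n(t)$. Section \ref{sec:main} states the limit theorem, and Section \ref{sec:conc} concludes. The Appendix contains the proofs.

\section{The Integrated ACD Model}\label{sec:model}

Let $\{\eps_i\}_{i\in\mathbb{Z}}$ be i.i.d.\ and strictly positive, with mean one and variance $\sigma_\eps^2\in(0,\infty)$, and let $\cF_i=\sigma(\eps_j:j\le i)$. The true parameter $\theta_0=(\omega_0,\alpha_0,\beta_0)'$ satisfies $\omega_0>0$, $0<\alpha_0\le1$ and $\beta_0=1-\alpha_0$. The durations are given by the stationary solution of
\begin{equation}
x_i=\psi_i\eps_i,\qquad \psi_{i+1}=\omega_0+A_i\psi_i,\qquad A_i=\alpha_0\eps_i+\beta_0. \label{eq:model}
\end{equation}
The number observed in $[0,t]$ is $n(t)=\max\{k\ge0:x_1+\dots+x_k\le t\}$.

Let $\Theta$ be a compact subset of $(0,\infty)\times[0,\infty)^2$. For $\theta=(\omega,\alpha,\beta)'\in\Theta$ and $i\ge1$, put
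\begin{equation}
\psi_i(\theta)=\omega+\alpha x_{i-1}+\beta\psi_{i-1}(\theta),\qquad
\ell_i(\theta)=-\log\psi_i(\theta)-\frac{x_i}{\psi_i(\theta)}. \label{eq:lik}
\end{equation}
The starting values $x_0$ and $\psi_0(\theta)$ in (\ref{eq:lik}) are non-negative and may be random. The latter is twice continuously differentiable in $\theta$, as are the usual choices $x_0$ and $\omega$. With $\cL_n(\theta)=\sum_{i=1}^n\ell_i(\theta)$, the QMLE is any measurable maximizer
\begin{equation}
\hat\theta_t\in\arg\max_{\theta\in\Theta}\cL_{n(t)}(\theta). \label{eq:qmle}
\end{equation}

\subsection{Durations and the number of events}

As in Nelson (1990), iterating (\ref{eq:model}) gives the stationary solution $\psi_i=\omega_0\sum_{j\ge0}A_{i-1}\cdots A_{i-j}$, where the empty product is one. The series converges because $\E[A_1^{1/2}]<1$ by Jensen's inequality, so that
\begin{equation}
\E[x_i^{1/2}]\le\E[\psi_i^{1/2}]\le\omega_0^{1/2}\sum_{j\ge0}\big(\E[A_1^{1/2}]\big)^j<\infty. \label{eq:half}
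\end{equation}
Thus $\{(\psi_i,\eps_i)\}$ is stationary and ergodic, $\psi_i\ge\omega_0$ is $\cF_{i-1}$-measurable, and $\log\psi_i$ is integrable. Taking expectations in (\ref{eq:model}) gives $\E[\psi_i]=\omega_0+\E[\psi_i]$, so $\E[x_i]=\E[\psi_i]=\infty$. By the ergodic theorem, $n^{-1}\sum_{i=1}^nx_i\to\infty$ a.s. Since the durations are finite and $\sum_{i=1}^{n(t)}x_i\le t$, we have
\begin{equation}
n(t)\to\infty\quad\text{and}\quad n(t)/t\to0\quad\text{a.s., as }t\to\infty. \label{eq:crude}
\end{equation}
The telescoping argument sharpens (\ref{eq:crude}) to the limit in Lemma 2.1 of Cavaliere et al.\ (2025b).

\begin{lemma}\label{lem:count}
For the process (\ref{eq:model}), as $t\to\infty$,
\begin{equation}
\frac{n(t)\log t}{t}\to_p\frac1{c_0},\qquad\text{where}\quad c_0=\frac{\omega_0}{\E[A_1\log A_1]}\in(0,\infty). \label{eq:c0}
\end{equation}
\end{lemma}

\begin{remark}
The weak law of Jakubowski and Szewczak (2021) also covers innovations with much heavier tails, including cases with $\E[A_1\log A_1]=\infty$. We do not reprove it in that generality, since the theorem on the QMLE assumes $\sigma_\eps^2<\infty$.
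\end{remark}

\section{Limiting distribution of the QMLE}\label{sec:main}

\subsection{The unrestricted estimator}

For $\beta<1$, the stationary version of $\psi_i(\theta)$ is
\begin{equation}
\psi_i^*(\theta)=\sum_{j\ge0}\beta^j(\omega+\alpha x_{i-1-j}),\qquad\text{with }\psi_i^*(\theta_0)=\psi_i. \label{eq:star}
\end{equation}
Let $\ell_i^*(\theta)$ be the corresponding likelihood term, and define
\[
\iota_i^*(\theta)=-\frac{\partial^2\ell_i^*(\theta)}{\partial\theta\,\partial\theta'},\qquad \Omega=\E[\iota_i^*(\theta_0)].
\]
The following is Theorem 3.1 of Cavaliere et al.\ (2025b).

\begin{theorem}\label{thm:main}
Let $\omega_0,\alpha_0>0$ and $\beta_0=1-\alpha_0>0$, with $\theta_0$ in the interior of $\Theta$. Then $\Omega$ is finite and positive definite, and the QMLE (\ref{eq:qmle}) satisfies
\[
\sqrt{t/\log t}\,(\hat\theta_t-\theta_0)\to_d\mathrm{N}\big(0,\,c_0\sigma_\eps^2\Omega^{-1}\big)\qquad\text{as }t\to\infty.
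\]
\end{theorem}

\begin{remark}
The original statement also assumes that $\eps_i$ has a density bounded away from zero on compact sets; here $\sigma_\eps^2>0$ suffices. The interior condition is implicit there and cannot be omitted: if $\theta_0$ lies on a face of a box $\Theta$, one coordinate of $\hat\theta_t-\theta_0$ has a fixed sign. The maximum in (\ref{eq:qmle}) is global, and $\Theta$ may contain points with $\beta\ge1$.
\end{remark}

\subsection{The restricted estimator}

The same proof yields Theorem 3.2 of Cavaliere et al.\ (2025b). For $\phi=(\omega,\alpha)'$, write $\theta(\phi)=(\omega,\alpha,1-\alpha)'$ and $\gamma=\partial\theta(\phi)/\partial\phi'$. Let $\Phi$ be a compact neighborhood of $\phi_0=(\omega_0,\alpha_0)'$ with $\theta(\Phi)\subset\Theta$, and let $\tilde\phi_t$ maximize $\cL_{n(t)}(\theta(\phi))$ over $\Phi$.

\begin{corollary}\label{cor:res}
In the setting of Theorem \ref{thm:main}, as $t\to\infty$,
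\begin{gather*}
\sqrt{t/\log t}\,(\tilde\phi_t-\phi_0)\to_d\mathrm{N}\big(0,\,c_0\sigma_\eps^2(\gamma'\Omega\gamma)^{-1}\big),\\
\mathrm{QLR}_t=2\big[\cL_{n(t)}(\hat\theta_t)-\cL_{n(t)}(\theta(\tilde\phi_t))\big]\to_d\sigma_\eps^2\chi_1^2.
\end{gather*}
\end{corollary}

\section{Conclusions}\label{sec:conc}

The limit theory for integrated ACD models can be developed without determining the tail of the durations. The rate $\sqrt{t/\log t}$ and the constant $c_0$ both come from one identity for the increments of $(\psi_i/t)\log(\psi_i/t)$. The martingale term in that identity is easy to bound, because the conditional durations in the sample add up to about $t$. Once $n(t)$ is known to be asymptotically deterministic, the ordinary martingale central limit theorem suffices.

\section*{References}

{\small
\refitem{Anscombe, F.J.} (1952) ``Large-Sample Theory of Sequential Estimation,'' \emph{Proceedings of the Cambridge Philosophical Society}, 48, 600--607.

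\refitem{Billingsley, P.} (1961) ``The Lindeberg--L\'evy Theorem for Martingales,'' \emph{Proceedings of the American Mathematical Society}, 12, 788--792.

\refitem{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2024) ``Tail Behavior of ACD Models and Consequences for Likelihood-Based Estimation,'' \emph{Journal of Econometrics}, 238, 105613.

\refitem{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2025a) ``A Comment on: `Autoregressive Conditional Duration: A New Model for Irregularly Spaced Transaction Data','' \emph{Econometrica}, 93, 719--729.

\refitem{Cavaliere, G., T. Mikosch, A. Rahbek and F. Vilandt} (2025b) ``Beyond the Mean: Limit Theory and Tests for Infinite-Mean Autoregressive Conditional Durations,'' arXiv:2505.06190, version of May 2025.

\refitem{Engle, R.F. and J.R. Russell} (1998) ``Autoregressive Conditional Duration: A New Model for Irregularly Spaced Transaction Data,'' \emph{Econometrica}, 66, 1127--1162.

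\refitem{Francq, C. and J.-M. Zako\"{\i}an} (2004) ``Maximum Likelihood Estimation of Pure GARCH and ARMA-GARCH Processes,'' \emph{Bernoulli}, 10, 605--637.

\refitem{Goldie, C.M.} (1991) ``Implicit Renewal Theory and Tails of Solutions of Random Equations,'' \emph{Annals of Applied Probability}, 1, 126--166.

\refitem{Gordin, M.I.} (1969) ``The Central Limit Theorem for Stationary Processes,'' \emph{Soviet Mathematics Doklady}, 10, 1174--1176.

\refitem{Hall, P. and C.C. Heyde} (1980) \emph{Martingale Limit Theory and Its Application}. NY: Academic Press.

\refitem{Jakubowski, A. and Z.S. Szewczak} (2021) ``Truncated Moments of Perpetuities and a New Central Limit Theorem for GARCH Processes without Kesten's Regularity,'' \emph{Stochastic Processes and their Applications}, 131, 151--171. Numbering as in arXiv:2004.12355.

\refitem{Jensen, S.T. and A. Rahbek} (2004) ``Asymptotic Inference for Nonstationary GARCH,'' \emph{Econometric Theory}, 20, 1203--1226.

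\refitem{Kesten, H.} (1973) ``Random Difference Equations and Renewal Theory for Products of Random Matrices,'' \emph{Acta Mathematica}, 131, 207--248.

\refitem{Lee, S.-W. and B.E. Hansen} (1994) ``Asymptotic Theory for the GARCH(1,1) Quasi-Maximum Likelihood Estimator,'' \emph{Econometric Theory}, 10, 29--52.

\refitem{Matsui, M. and T. Mikosch} (2025) ``The Gaussian Central Limit Theorem for a Stationary Time Series with Infinite Variance,'' arXiv:2503.15894.

\refitem{Nelson, D.B.} (1990) ``Stationarity and Persistence in the GARCH(1,1) Model,'' \emph{Econometric Theory}, 6, 318--334.

\refitem{Pollak, M.} (1987) ``Average Run Lengths of an Optimal Method of Detecting a Change in Distribution,'' \emph{Annals of Statistics}, 15, 749--779.

\refitem{R\'enyi, A.} (1957) ``On the Asymptotic Distribution of the Sum of a Random Number of Independent Random Variables,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 8, 193--199.

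\refitem{Striaukas, J. and J.G. Roth} (2026) ``Inference for Sparse Autoregressive Conditional Duration Models with Possibly Infinite Mean,'' arXiv:2612.44858.

\refitem{Wald, A.} (1949) ``Note on the Consistency of the Maximum Likelihood Estimate,'' \emph{Annals of Mathematical Statistics}, 20, 595--601.
\par}

\appendix
\section*{Appendix}

We use the ergodic theorem, which by truncation also holds for variables that are bounded on one side and have infinite mean, and the following three facts.
\begin{enumerate}
\item[(M1)] A non-negative submartingale satisfies $\PP(\max_{i\le k}Y_i>a)\le\E[Y_k]/a$ for $a>0$.
\item[(M2)] For martingale differences $d_i$ and $1<p\le2$, we have $\E\sup_k|\sum_{i=1}^kd_i|^p\le C_p\sum_{i\ge1}\E|d_i|^p$, where $C_p$ depends only on $p$.
\item[(M3)] If $d_i$ are stationary, ergodic and square-integrable vector martingale differences, then $k^{-1/2}\sum_{i=1}^kd_i\to_d\mathrm{N}(0,\E[d_1d_1'])$.
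\end{enumerate}
Here (M1) is Doob's inequality, and (M2) combines the $L^p$ inequalities of Doob and Burkholder with $(\sum d_i^2)^{p/2}\le\sum|d_i|^p$; see Hall and Heyde (1980, Ch.~2). Fact (M3) is the theorem of Billingsley (1961) together with the Cram\'er--Wold device. Below, $C$ denotes finite constants that do not depend on $i$, $t$ or $\delta$.

\section{Proof of Lemma \ref{lem:count}}

Write $N=n(t)$, $u_i=\psi_i/t$, $h(u)=u\log u$ and $m=\E[h(A_1)]$. Then $m<\infty$ since $\sigma_\eps^2<\infty$, and $m>h(1)=0$ by strict convexity.

\step{Step 1: the $u_i$ are small and add up to one.} We claim that
\begin{equation}
\max_{1\le i\le N+2}u_i\to_p0,\qquad\sum_{i=1}^Nu_i\to_p1. \label{eq:small}
\end{equation}
Given $\cF_0$, the sequence $\{\psi_i\}_{i\ge1}$ is a positive submartingale with mean $\psi_1+(i-1)\omega_0$. For $\delta,\eta>0$, (M1) and bounded convergence give
\[
\limsup_{t\to\infty}\PP\Big(\max_{1\le i\le\eta t}u_i>\delta\Big)
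\le\lim_{t\to\infty}\E\min\Big\{1,\frac{\psi_1+\omega_0\eta t}{\delta t}\Big\}\le\frac{\omega_0\eta}{\delta}.
\]
By (\ref{eq:crude}), $\PP(N+2\le\eta t)\to1$. As $\eta$ is arbitrary, the first claim follows. Next, the definition of $N$ and the recursion $\psi_{i+1}-\psi_i=\omega_0+\alpha_0(x_i-\psi_i)$ give
\[
0\le t-\sum_{i=1}^Nx_i<x_{N+1}\le\frac{\psi_{N+2}}{\alpha_0},\qquad
\sum_{i=1}^N(x_i-\psi_i)=\frac{\psi_{N+1}-\psi_1-\omega_0N}{\alpha_0}.
\]
Both right-hand sides are $o_p(t)$, which proves the second claim.

\step{Step 2: the telescoping identity.} Put
\[
D_i=(A_i-1)h(u_i)+(h(A_i)-m)u_i,\qquad R_i=h(\psi_{i+1})-h(A_i\psi_i).
\]
The rule $h(ab)=ah(b)+bh(a)$ and the relation $\psi_{i+1}-A_i\psi_i=\omega_0$ show that
\[
h(A_iu_i)-h(u_i)=mu_i+D_i,\qquad h(u_{i+1})-h(A_iu_i)=\frac{R_i-\omega_0\log t}{t}.
\]
Adding these equations and summing over $i\le N$, we obtain
\begin{equation}
\omega_0\frac{N\log t}{t}=m\sum_{i=1}^Nu_i+\big[h(u_1)-h(u_{N+1})\big]+\frac1t\sum_{i=1}^NR_i+\sum_{i=1}^ND_i. \label{eq:key}
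\end{equation}
By (\ref{eq:small}), the first term on the right tends in probability to $m$, and the second to zero. The sequence $\{R_i\}$ does not depend on $t$ and is stationary and ergodic. It is integrable, because
\[
R_i-\omega_0\log\psi_{i+1}=A_i\psi_i\log\Big(1+\frac{\omega_0}{A_i\psi_i}\Big)\in[0,\omega_0].
\]
So the third term is a.s.\ $O(N/t)=o(1)$. It remains to show that the last term is $o_p(1)$.

\step{Step 3: the martingale term.} For $0<\delta<1$, let $J_i$ be the indicator of the $\cF_{i-1}$-measurable event $\{u_i\le\delta,\ u_1+\dots+u_i\le2\}$. Then $\sum_{i\ge1}J_iu_i\le2$. The variables $A_i-1$ and $h(A_i)-m$ are centered and independent of $\cF_{i-1}$, so the $J_iD_i$ are martingale differences. Both variables have a finite moment of order $3/2$, since $\E[A_i^2]<\infty$. Moreover, $(u+|h(u)|)^{3/2}\le Cu^{5/4}$ for $0<u\le1$. Hence, by (M2),
\[
\E\sup_k\Big|\sum_{i=1}^kJ_iD_i\Big|^{3/2}\le C\,\E\sum_{i\ge1}J_iu_i^{5/4}\le2C\delta^{1/4}.
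\]
By (\ref{eq:small}), $J_1=\dots=J_N=1$ with probability tending to one. Therefore, for $\eta>0$,
\[
\limsup_{t\to\infty}\PP\Big(\Big|\sum_{i=1}^ND_i\Big|>\eta\Big)\le2C\delta^{1/4}\eta^{-3/2}.
\]
Letting $\delta\to0$, we conclude from (\ref{eq:key}) that $N\log t/t\to_pm/\omega_0=1/c_0$.\hfill$\square$

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:res}}

Write $\cS_n=\partial\cL_n/\partial\theta$ for the score and $\cI_n=-\partial^2\cL_n/\partial\theta\,\partial\theta'$ for the information, and put
\[
z_i=\frac{\partial\log\psi_i^*(\theta_0)}{\partial\theta},\qquad M_n=\sum_{i=1}^n(\eps_i-1)z_i.
\]
The next lemma collects the facts for deterministic $n$, which are familiar from GARCH theory. It is proved in Section \ref{sec:fixed}.

\begin{lemma}\label{lem:fixed}
In the setting of Theorem \ref{thm:main}, $\Omega=\E[z_iz_i']$ is finite and positive definite. Moreover, almost surely:
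\begin{enumerate}
\item[(i)] for every open set $V\ni\theta_0$, we have $\sup_{\Theta\setminus V}\cL_n<\cL_n(\theta_0)$ for all large $n$;
\item[(ii)] $n^{-1}\cI_n(\theta)\to\Omega$ as $n\to\infty$ and $\theta\to\theta_0$ jointly;
\item[(iii)] $\cS_n(\theta_0)=M_n+O(1)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

Statements (i)--(iii) hold path by path, and $N=n(t)\to\infty$ a.s., so they apply with $n=N$. By (i), $\hat\theta_t\to\theta_0$ a.s. Thus $\cS_N(\hat\theta_t)=0$ for large $t$. Integrating $\cI_N$ along the segment from $\theta_0$ to $\hat\theta_t$ and using (ii) and (iii), we get
\begin{equation}
M_N+O(1)=\cS_N(\theta_0)=N(\Omega+o(1))(\hat\theta_t-\theta_0)\quad\text{a.s.} \label{eq:taylor}
\end{equation}

Let $k=\lfloor t/(c_0\log t)\rfloor$, so that $N/k\to_p1$ by Lemma \ref{lem:count}. The increments of $M_n$ are stationary ergodic martingale differences with variance $\sigma_\eps^2\Omega$. By (M3), $M_k/\sqrt k\to_d\mathrm{N}(0,\sigma_\eps^2\Omega)$.

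For $0<\delta<1$, apply (M2) with $p=2$ to each coordinate of $M_j$, starting from the left end of the range $|j-k|\le\delta k$. With the triangle inequality this gives $\E\max_{|j-k|\le\delta k}\|M_j-M_k\|^2\le C\delta k$. Hence, for $\eta>0$,
\[
\PP\big(\|M_N-M_k\|>\eta\sqrt k\big)\le\PP(|N-k|>\delta k)+C\delta/\eta^2.
\]
Letting $t\to\infty$ and then $\delta\to0$ shows that $M_N-M_k=o_p(\sqrt k)$. Now (\ref{eq:taylor}) yields
\[
\sqrt k(\hat\theta_t-\theta_0)=\Omega^{-1}M_k/\sqrt k+o_p(1)\to_d\mathrm{N}(0,\sigma_\eps^2\Omega^{-1}).
\]
Since $t/\log t\sim c_0k$, this is the assertion.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:res}}

Put $Z_t=M_k/\sqrt k$. Since $\cL_N(\theta(\tilde\phi_t))\ge\cL_N(\theta_0)$, part (i) gives $\tilde\phi_t\to\phi_0$ a.s. The expansion (\ref{eq:taylor}), carried out in $\phi$, then gives $\sqrt k(\tilde\phi_t-\phi_0)=(\gamma'\Omega\gamma)^{-1}\gamma'Z_t+o_p(1)$, which proves the first limit. By (ii) and (iii), uniformly over bounded sets of $v$,
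\[
2\big[\cL_N(\theta_0+v/\sqrt k)-\cL_N(\theta_0)\big]=2v'Z_t-v'\Omega v+o_p(1).
\]
Inserting the two estimators gives $\mathrm{QLR}_t=Z_t'[\Omega^{-1}-\gamma(\gamma'\Omega\gamma)^{-1}\gamma']Z_t+o_p(1)$. This quadratic form is the squared length of a rank-one orthogonal projection of $\Omega^{-1/2}Z_t$, and $\Omega^{-1/2}Z_t\to_d\mathrm{N}(0,\sigma_\eps^2I_3)$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:fixed}}\label{sec:fixed}

Let $\underline\omega=\min_\Theta\omega>0$ and $\mu=\E[\ell_i^*(\theta_0)]=-\E[\log\psi_i]-1$. Choose $b\in(\beta_0,1)$ with $\log((1-b)/\underline\omega)<\mu$, and put $\Theta_b=\{\theta\in\Theta:\beta\le b\}$. Dots denote derivatives in $\theta$.

\step{Starting values.} By (\ref{eq:half}) and the Borel--Cantelli lemma, $x_i=O(i^2)$ a.s.\ as $|i|\to\infty$. The following bounds therefore hold a.s.\ as $i\to\infty$, uniformly on $\Theta_b$, and also for the first two derivatives:
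\[
\psi_i^*(\theta)=O(i^2),\qquad\psi_i(\theta)-\psi_i^*(\theta)=\beta^{i-1}\big(\psi_1(\theta)-\psi_1^*(\theta)\big)=O(i^2b^i).
\]
Both $\psi_i(\theta)$ and $\psi_i^*(\theta)$ are at least $\underline\omega$. By the mean value theorem, $\ell_i-\ell_i^*$ and its first two derivatives are $O(i^qb^i)$ for some fixed $q$, which is summable. So on $\Theta_b$ we may replace $\ell_i$ by $\ell_i^*$ in $\cL_n$, $\cS_n$ and $\cI_n$, with a uniform error that is a.s.\ $O(1)$. As $\dot\ell_i^*(\theta_0)=(\eps_i-1)z_i$, this proves (iii).

\step{Identification.} Let $y_i=(1,x_i,\psi_i)'$, and suppose that $v'y_i=0$ a.s. Taking the variance given $\cF_{i-1}$ shows that $v_2=0$. Having infinite mean, $\psi_i$ is not constant, so $v=0$. This has two consequences, in both of which stationarity extends the hypothesis from $i$ to $i+1$.

First, if $\psi_i^*(\theta)=\psi_i$ a.s., then subtracting the two recursions gives $(\theta-\theta_0)'y_i=0$, so $\theta=\theta_0$. Second, if $v'z_i=0$ a.s., then $\dot\psi_{i+1}^*(\theta_0)=y_i+\beta_0\dot\psi_i^*(\theta_0)$ gives $v'y_i=0$, so $v=0$.

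\step{Proof of (i).} If $\beta>b$, then $\psi_i(\theta)\ge\underline\omega(1+b+\dots+b^{i-1})$. Hence
\[
\limsup_{n\to\infty}\sup_{\Theta\setminus\Theta_b}n^{-1}\cL_n\le\log((1-b)/\underline\omega)<\mu.
\]
Now let $\theta\in\Theta_b\setminus\{\theta_0\}$ and $r=\psi_i/\psi_i^*(\theta)$. Then $\log r$ is integrable by (\ref{eq:half}), and $\PP(r\ne1)>0$ by identification. Therefore
\[
\E[\ell_i^*(\theta)]-\mu=\E[\log r-r+1]\in[-\infty,0).
\]
The function $\ell_i^*$ is continuous and at most $-\log\underline\omega$. By monotone convergence, some open ball $B$ around $\theta$ satisfies $\E[\sup_{B\cap\Theta_b}\ell_i^*]<\mu$. Cover the compact set $\Theta_b\setminus V$ by finitely many such balls and apply the ergodic theorem to each supremum. Since $n^{-1}\cL_n(\theta_0)\to\mu$ a.s., (i) follows for each $V$, and it is enough to consider countably many $V$.

\step{Proof of (ii).} By (\ref{eq:star}), the weights $p_{ij}=\beta_0^j(\omega_0+\alpha_0x_{i-1-j})/\psi_i$, $j\ge0$, add up to one. Since $\psi_i\ge A_{i-1}\cdots A_{i-j}\psi_{i-j}$, we have
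\[
p_{ij}\le\frac{\beta_0^j\psi_{i-j}}{\psi_i}\le\prod_{l=1}^j\frac{\beta_0}{A_{i-l}},\qquad\text{so}\quad\|p_{ij}\|_{L^5}\le\rho^j,\quad\rho=\|\beta_0/A_1\|_{L^5}<1.
\]
Choose $\lambda\in(1,1/\rho)$ so that the box $U=\{\theta:\theta_0/\lambda\le\theta\le\lambda\theta_0\}$ lies in $\Theta_b$. Then
\[
W_i=\sum_{j\ge0}(j+1)^2\lambda^{j+1}p_{ij}\ge1
\]
belongs to $L^5$ and is independent of $\eps_i$. On $U$, the $j$th term of (\ref{eq:star}) lies between $\lambda^{-j-1}p_{ij}\psi_i$ and $\lambda^{j+1}p_{ij}\psi_i$, and its first two derivatives are at most $C(j+1)^2$ times the latter bound. Using Jensen's inequality for the first estimate, we get on $U$
\[
\frac{\psi_i}{\psi_i^*}\le\Big(\sum_{j\ge0}\lambda^{-j-1}p_{ij}\Big)^{-1}\le W_i,\qquad
\frac{\|\dot\psi_i^*\|+\|\ddot\psi_i^*\|}{\psi_i^*}\le CW_i^2.
\]
Now
\[
\iota_i^*=\Big(\frac{2x_i}{\psi_i^*}-1\Big)\frac{\dot\psi_i^*(\dot\psi_i^*)'}{(\psi_i^*)^2}-\Big(\frac{x_i}{\psi_i^*}-1\Big)\frac{\ddot\psi_i^*}{\psi_i^*},
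\]
so $\sup_U\|\iota_i^*\|\le C(1+\eps_i)W_i^5$, which is integrable. Conditioning on $\cF_{i-1}$ at $\theta=\theta_0$ gives $\Omega=\E[z_iz_i']$, and this matrix is positive definite by identification. Finally, for small $\delta$, the ergodic theorem gives
\[
\limsup_{n\to\infty}\sup_{\|\theta-\theta_0\|\le\delta}\|n^{-1}\cI_n(\theta)-\Omega\|
\le\E\sup_{\|\theta-\theta_0\|\le\delta}\|\iota_1^*(\theta)-\iota_1^*(\theta_0)\|\quad\text{a.s.}
\]
The right-hand side tends to zero with $\delta$ by dominated convergence, which proves (ii).\hfill$\square$

\end{document}
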